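# Worst-Case Performance of λ Policy Iteration as a Function of λ, and the Hardness of Choosing λ

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the parameter λ affects the robustness of λ Policy Iteration to worst-case errors in finite Markov Decision Processes (MDPs). Scherrer (2007) bounded the asymptotic loss by $\gamma/(1-\gamma)^2$ times the asymptotic span of the errors, for every λ, and asked whether characteristics of the MDP could guide the choice of λ. We consider the best constant $\kappa(\lambda)$ for which such a bound holds on a given MDP. For every $n$, we build one transition kernel with $6n$ states on which the rewards can give $\kappa(1/n),\kappa(2/n),\dots,\kappa(1)$ any values between $10^5n^3/(1-\gamma)$ and $\gamma/(1-\gamma)^2$. For γ close to 1, an intermediate λ can thus beat both Value Iteration and Policy Iteration by a factor of order $1/(1-\gamma)$, and the transitions alone cannot identify a good λ. We then show that, for fixed $\gamma\ge1-10^{-7}$, finding a λ with $\kappa(\lambda)<\gamma/(1-\gamma)^2$ is PSPACE-hard, even when some λ achieves $O(1/(1-\gamma))$. This inapproximability gap has the optimal order. Finally, we remove λ from Scherrer's bounds for convergent policies and for undiscounted problems, with constants that are optimal in max norm.

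## 1. Introduction

λ Policy Iteration (Bertsekas and Ioffe, 1996) goes from Value Iteration at $\lambda=0$ to Policy Iteration at $\lambda=1$. Scherrer (2007) analyzed it when every iteration incurs an error. His main bound is the same for all λ, so it does not tell a user which λ to take. His conclusion asks whether finer concentration coefficients could track the influence of λ, and whether its choice could be tied to a characteristic of the MDP such as smoothness.

One might expect a trade-off, with one best λ determined by the dynamics. We show that, for worst-case errors and γ close to 1, there is no such general picture. On any grid of positive values of λ, the best constant in the bound can be prescribed freely, from the order of the horizon $1/(1-\gamma)$ up to Scherrer's constant. Only the rewards need to change. A rule that also reads the rewards cannot help in polynomial time unless P = PSPACE. Both results come from one construction, in which an oscillation between bad policies powers a Boolean circuit. The circuit reads λ and decides whether to stop the oscillation.

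Section 2 gives the framework and discusses earlier work. Section 3 explains the construction. Section 4 uses it to prescribe the performance as a function of λ, and Section 5 to prove hardness. Section 6 turns to two bounds of Scherrer (2007) that do contain λ, and shows that this dependence can be removed. The longer proofs are in the appendices.

**Notations.** For a function $f$ on a finite set, $\|f\|_\infty$ is its max norm and $\operatorname{sp}(f):=\max f-\min f$ is its **span**. Inequalities and absolute values of vectors are componentwise. We write $a=b\pm c$ for $|a-b|\le c$. For $j\in\{1,2\}$, we write $\bar\jmath:=3-j$.

## 2. Framework and Known Results

### 2.1 λ Policy Iteration

We consider MDPs with finitely many states and actions. The action set may depend on the state (duplicating actions makes it uniform). Except in Section 6.2, the discount factor γ lies in $(0,1)$. A policy π has transition matrix $P^\pi$, reward vector $r^\pi$, Bellman operator $\mathcal T^\pi v=r^\pi+\gamma P^\pi v$ and value $v^\pi$. We write $\mathcal T_*v=\max_\pi\mathcal T^\pi v$, and $v_*$ for the optimal value. A policy π is **greedy** for $v$ if $\mathcal T^\pi v=\mathcal T_*v$.

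For $\lambda\in[0,1]$, the vector $w=\mathcal T^\pi_\lambda v$ is the unique solution of
$$w=r^\pi+\gamma P^\pi y,\qquad y=(1-\lambda)v+\lambda w.\tag{1}$$
A **trajectory** of λ Policy Iteration is any sequence such that
$$\pi_{k+1}\text{ is greedy for }v_k,\qquad v_{k+1}=\mathcal T_\lambda^{\pi_{k+1}}v_k+\epsilon_{k+1}.$$
Its **asymptotic loss** and **asymptotic error** are
$$L:=\limsup_{k\to\infty}\|v_*-v^{\pi_k}\|_\infty,\qquad E:=\limsup_{k\to\infty}\operatorname{sp}(\epsilon_k).$$

### 2.2 Known Properties

Without errors, $v_k$ tends to $v_*$ from every initial value (Bertsekas and Ioffe, 1996). With errors, we have the following bound.

**Proposition 1 (Performance bound; Scherrer, 2007, Proposition 26 with $p\to\infty$).** *For every λ, every trajectory satisfies $L\le\kappa_{\max}E$, where*
$$\kappa_{\max}:=\frac{\gamma}{(1-\gamma)^2}.$$

For a given MDP, we define the **amplification factor** $\kappa(\lambda)$ as the smallest constant such that $L\le\kappa(\lambda)E$ on all trajectories with $E<\infty$. It is the best that an MDP-dependent refinement of the constant in Proposition 1 can achieve. Fixing $v_0$ would not change it, since the first error can move the iterate anywhere.

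The constant $\kappa_{\max}$ is known to be attained for Policy Iteration (Bertsekas and Tsitsiklis, 1996, Example 6.4), Value Iteration (Scherrer and Lesner, 2012) and Modified Policy Iteration (Lesner and Scherrer, 2013). These examples are infinite chains that give the same loss at every evaluation depth, so they do not separate the algorithms. We know of no earlier MDP on which an intermediate λ has an amplification factor of smaller order than both endpoints.

Irregular behaviour of Modified Policy Iteration, including cycling under the average reward criterion, goes back to van der Wal (1981). Bertsekas (2011) surveys policy oscillations under approximation. The role of λ in estimating the value of a fixed policy from samples is a different question, studied for instance by Singh and Dayan (1998).

Fearnley and Savani (2015) proved that predicting a single-switch variant of Policy Iteration is PSPACE-complete. Balaji et al. (2019) proved EXPTIME-completeness for finite-horizon Value Iteration. These results concern one exact run from a given starting point. We must control all starting points, all small errors and all values of λ on the same MDP. We borrow from Fearnley and Savani the plan of iterating a circuit under a clock, and the use of small probabilities to scale down the advantage of an action. Our clock and gates are different.

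## 3. Overview of the Construction and Main Proof Ideas

### 3.1 A Two-State Clock

Take two states, 1 and 2. In each state, the action *change* moves to the other state with reward 0, and the action *stay* remains with reward $-1$. These are the transitions that Scherrer (2007, Proposition 12) uses, with other rewards, to show that the algorithm is not a contraction. Here $v_*=0$.

Suppose that $v(j)-v(\bar\jmath)>1/\gamma$. The greedy policy stays at $j$ and changes at $\bar\jmath$, so its loss is $1/(1-\gamma)$. Both states now lead to $j$, and Equation 1 gives $w(\bar\jmath)-w(j)=1$ for every λ. An error slightly larger than $(1-\gamma)/\gamma$ at $\bar\jmath$ recreates the initial situation with the states exchanged. Hence $\kappa(\lambda)=\kappa_{\max}$ for every λ on this MDP. We use this oscillation as a clock.

### 3.2 A Switch that Reads λ

The next computation is only meant as intuition, and takes $\gamma\to1$. Add a state $u$. Its action *on* moves to a uniformly random clock state with reward 0. Its action *off*$_j$ moves to $j$ with reward $-1/2$. When $v(j)-v(\bar\jmath)=1$, these two actions are tied in the greedy step.

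They are not tied after the evaluation step. By Equation 1, $w(u)$ exceeds the mean of $w(1)$ and $w(2)$ by λ under *on*, and by 0 under *off*$_j$. A tiny transition probability towards other such states can therefore break the tie and produce a signal of size λ. This gives logic gates that clean their input at every iteration, and whose output reveals λ. A last action, *stop*, lets a signal interrupt the clock.

### 3.3 Networks and their Simulation

A **network** is a finite set $U$ of **units**, some of which are **alarms**. Each unit $u$ has a threshold $\theta_u\in[0,2]$ and two inputs $u',u''\in U$, possibly equal. For a function $f$ on $U$, we write $\sigma f(u):=(f(u')+f(u''))/2$.

Fix a margin $\delta\in(0,1/6]$ and a value of λ. A configuration $z^+\in\{0,1\}^U$ is a **successor** of $z\in\{0,1\}^U$ if, for every $u$,
$$z^+(u)=\begin{cases}1&\text{when }\lambda\,\sigma z(u)\le\theta_u-\delta,\\0&\text{when }\lambda\,\sigma z(u)\ge\theta_u+\delta.\end{cases}$$
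In between, both values are allowed. A **run** is an infinite sequence of configurations, each a successor of the previous one. It is **silent** if all alarms are always 0.

We use three kinds of units.

- A **source** has threshold 2. It equals 1 after the first step.
- A **comparator** $[\lambda<t]$ has threshold $t$ and a source as both inputs. After two steps it equals 1 if $\lambda\le t-\delta$, and 0 if $\lambda\ge t+\delta$.
- A **NOR unit** has threshold δ. If $\lambda\ge4\delta$, it computes the NOR of its inputs in one step. With equal inputs it computes NOT.

We now turn a network into an MDP. Choose a target $K$ such that
$$\frac{361}{\delta^3(1-\gamma)}\le K\le\kappa_{\max}.\tag{2}$$
Define τ by $K=\frac{\gamma}{1-\gamma}\left(1+\frac1\tau\right)$, and set
$$\eta:=\frac{\delta^2}{60},\qquad\omega:=\frac{\delta^3}{360},\qquad c_1:=1,\qquad c_2:=\gamma(1+\tau).$$
The states are 1, 2 and the units. The actions are as follows.

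| State | Action | Next state | Reward |
|---|---|---|---|
| $j\in\{1,2\}$ | change | $\bar\jmath$ | $0$ |
| $j$ | stay | $j$ | $-c_j$ |
| $j$ | stop$_o$, for each alarm $o$ | $\bar\jmath$ with probability $1-\eta$, otherwise $o$ | $-\eta(\frac12+5\delta)$ |
| $u\in U$ | on | 1 or 2, with probability $\frac12$ each | $0$ |
| $u$ | off$_j$, for $j\in\{1,2\}$ | $j$ with probability $1-\eta$; $u'$ and $u''$ with probability $\frac\eta2$ each | $-\frac{1-\eta}2-\eta\theta_u$ |

The unique optimal policy uses *change* and *on*, and $v_*=0$. The following lemma, proved in Appendix A, is the core of the paper.

**Lemma 2 (Simulation of a network).** *The above MDP has the following properties.*

1. *If $\lambda\ge6\delta$, then $\kappa(\lambda)\le K$.*
2. *If $\lambda\ge6\delta$ and no run is silent, then every trajectory with $E<\omega$ eventually uses only the optimal policy, and $\kappa(\lambda)\le\frac{361}{\delta^3(1-\gamma)}$.*
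3. *If $\lambda\le4\delta$, or if there is a configuration from which every run is eventually silent, then $\kappa(\lambda)\ge K$.*

## 4. Performance as a Function of λ

Our first result is in the spirit of the theorem of Greenbaum, Pták and Strakoš (1996) on the convergence curves of GMRES.

**Proposition 3 (Prescribed amplification factors).** *For every $n\ge2$, there is a transition kernel with $6n$ states and at most four actions per state that has the following property. For every γ and all numbers $K_1,\dots,K_n$ such that*
$$\frac{10^5n^3}{1-\gamma}\le K_i\le\frac{\gamma}{(1-\gamma)^2},$$
*there is a reward function for which:*

- *$\kappa(i/n)=K_i$ for $i=1,\dots,n$;*
- *$\kappa(\lambda)$ lies between $K_i$ and $K_{i+1}$ for $\lambda\in[\frac in,\frac{i+1}n]$ and $1\le i<n$;*
- *$\kappa(\lambda)\ge K_1$ for $\lambda\le1/n$.*

*All these reward functions have the same unique optimal policy.*

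**Proof.** Let $\delta=1/(6n)$. Since $361\cdot6^3\le10^5$, each $K_i$ satisfies Equation 2. Network $i$ has four units: a source, the comparators $[\lambda<\frac{i-3/4}n]$ and $[\lambda<\frac{i+3/4}n]$, and the negation of the second comparator. Its alarms are the first comparator and the negation. Let $\kappa_i$ be the amplification factor of the associated MDP with target $K_i$. Lemma 2 gives three facts.

- If $\lambda\ge1/n$, then $\kappa_i(\lambda)\le K_i$.
- If $\lambda\ge1/n$ and $|\lambda-\frac in|\ge\frac1n$, then every run sounds an alarm, so $\kappa_i(\lambda)\le\min_jK_j$.
- If $\lambda\ge4\delta$ and $|\lambda-\frac in|\le\frac1{2n}$, then every run is eventually silent, so $\kappa_i(\lambda)\ge K_i$. This inequality also holds for $\lambda\le4\delta$.

The disjoint union of these $n$ MDPs has amplification factor $\max_i\kappa_i$. Indeed, restricting a trajectory to a component does not increase the span of its errors. Conversely, a trajectory of one component extends to the union with the same spans, if we use on the other components a constant error within the range of the given one.

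The three facts now give the three claims. The transitions and the optimal policy depend on neither γ nor the $K_i$. ∎

**Corollary 4 (Prescribed horizon exponents).** *Let $f:(0,1]\to[1,2]$ be continuous, and write $H=1/(1-\gamma)$. There is a family of MDPs indexed by γ, with $O(\log H)$ states, such that $\kappa(\lambda)=H^{f(\lambda)+o(1)}$ as $\gamma\to1$, for every $\lambda\in(0,1]$.*

**Proof.** Take $n=\lceil\log H\rceil$, and let $K_i$ be the admissible value nearest to $H^{f(i/n)}$. The admissible interval has endpoints $H^{1+o(1)}$ and $H^{2+o(1)}$. We conclude by continuity of $f$. ∎

**Remark 5 (The transitions do not determine a good λ).** Let $n=3$ and $\gamma\ge1-10^{-7}$. Write $M=\kappa_{\max}$ and $m=3\cdot10^6/(1-\gamma)$.

With $(K_1,K_2,K_3)=(M,m,M)$, Value Iteration and Policy Iteration both attain the worst possible constant, while $\kappa(2/3)$ is linear in the horizon.

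With $(M,M,m)$, every $\lambda\le2/3$ attains $M$. With $(m,M,M)$, every $\lambda\ge2/3$ does. These two MDPs have the same transitions and optimal policy, and hence the same smoothness, mixing times and concentration coefficients. A rule based on such data picks a worst possible λ on one of them, although each has a λ that achieves $m$.

## 5. The Complexity of Choosing λ

We now allow the rule to inspect the whole MDP.

**Proposition 6 (Hardness of improving on Proposition 1).** *Fix $\gamma\in[1-10^{-7},1)$ and a language in PSPACE. Given a word, one can construct in polynomial time an MDP with rewards in $[-1,0]$ that has the following property. Let $b=1$ if the word is in the language and $b=0$ otherwise, and let $\lambda_0=1/3$, $\lambda_1=2/3$. Then*
$$\kappa(\lambda_b)\le\frac{3\cdot10^6}{1-\gamma},\qquad\kappa(\lambda)=\frac{\gamma}{(1-\gamma)^2}\quad\text{whenever }|\lambda-\lambda_b|\ge\frac16.$$
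*In particular, finding a λ with $\kappa(\lambda)<\kappa_{\max}$ is PSPACE-hard, even under the promise that $1/3$ or $2/3$ achieves $3\cdot10^6/(1-\gamma)$.*

The last sentence follows because comparing such a λ with $1/2$ reveals $b$. The proof, in Appendix B, builds a network that computes $b$ and sounds an alarm when λ is near $\lambda_b$.

It is therefore hard to approximate $\inf_\lambda\kappa(\lambda)$, by a choice of λ, within a factor $c/(1-\gamma)$ for some absolute constant $c>0$. This order is optimal, because a trivial choice matches it.

**Proposition 7 (Value Iteration is within one horizon of the best λ).** *For every MDP and every λ, we have $\kappa(0)\le\kappa(\lambda)/(1-\gamma)$.*

**Proof.** Take a trajectory of Value Iteration with asymptotic loss $L$ and error $E<\infty$, and let $t>E/(1-\gamma)$. Since $\mathcal T_*$ is a γ-contraction for the span, $\operatorname{sp}(v_k-v_*)\le t$ for all large $k$. There are finitely many policies, so some $v$ with $\operatorname{sp}(v-v_*)\le t$ has a greedy policy of loss $L$.

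Now run λ Policy Iteration from $v$ without errors until it is close to $v_*$, and use one error to return to $v$. Repeat this with longer and longer error-free phases. The resulting trajectory has asymptotic loss at least $L$ and asymptotic error at most $t$. Hence $L\le\kappa(\lambda)t$, and we let $t$ decrease to $E/(1-\gamma)$. ∎

## 6. Bounds that Hold Uniformly over MDPs

Two of the final bounds of Scherrer (2007) contain λ, and might seem to give general advice on its choice. We show that their optimal max-norm versions do not contain it.

### 6.1 When the Policy Converges

Let ν be a distribution with full support, and let $C(\nu):=\max_{i,j,a}p_{ij}(a)/\nu(j)$, where $p_{ij}(a)$ are the transition probabilities. For $p\ge1$, let $\operatorname{sp}_{p,\nu}(f):=2\min_{a\in\mathbb R}\|f-a\|_{L_p(\nu)}$. Scherrer (2007, Corollary 27) shows that if π is greedy for $v$ and $v=\mathcal T^\pi_\lambda v+\epsilon$, then
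$$\|v_*-v^\pi\|_\infty\le\frac{\gamma}{1-\gamma}C(\nu)^{1/p}\operatorname{sp}_{p,\nu}(\epsilon).\tag{3}$$
When only the policy converges, he obtains the larger factor $\gamma(1-\lambda\gamma)/(1-\gamma)^2$, which favours Policy Iteration.

**Proposition 8 (Performance when the policy converges).** *For every λ, if $\pi_k=\pi$ for all large $k$, then*
$$\|v_*-v^\pi\|_\infty\le\frac{\gamma}{1-\gamma}C(\nu)^{1/p}\limsup_{k\to\infty}\operatorname{sp}_{p,\nu}(\epsilon_k).$$
*In particular $L\le\frac\gamma{1-\gamma}E$, and this last constant is optimal for every λ.*

The case $\lambda=1$ goes back to Munos (2003). For $\lambda=0$, the max-norm statement also follows from the bound of Scherrer and Lesner (2012) for periodic policies.

**Proof.** Assume that the right-hand side is finite. Adding constants to the errors does not affect the greedy policies, so we may assume that the errors are bounded. The map $\mathcal T_\lambda^\pi$ is affine, and is a max-norm contraction of modulus $(1-\lambda)\gamma/(1-\lambda\gamma)$. Hence $(v_k)$ is bounded.

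Along a subsequence, the Cesàro means of $(v_k,\epsilon_k)$ converge to a pair $(v,\epsilon)$ with $v=\mathcal T^\pi_\lambda v+\epsilon$. The set of values for which π is greedy is closed and convex, so it contains $v$. By convexity, $\operatorname{sp}_{p,\nu}(\epsilon)\le\limsup_k\operatorname{sp}_{p,\nu}(\epsilon_k)$. Equation 3 gives the bound, and letting $p\to\infty$ gives its max-norm form.

For optimality, take two states. From either one, an action leads to state 1 with reward $-\gamma$, and another leads to state 2 with reward 0. The policy that always goes to state 1 gives $w(1)=w(2)$, so the error $(1,0)$ keeps it greedy. Its loss is $\gamma/(1-\gamma)$. ∎

### 6.2 The Undiscounted Case

Let $\gamma=1$, and define values and errors on the non-terminal states only. The matrices $P^\pi$ are then substochastic. As in Scherrer's analysis of Tetris, assume that for some integer $n_0$ and some $\alpha\in(0,1)$,
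$$\|P^{\pi_1}\cdots P^{\pi_{n_0}}\|_\infty\le\alpha\quad\text{for all policies }\pi_1,\dots,\pi_{n_0}.\tag{4}$$
His constant depends on λ. His Remark 31 asks whether its endpoint value $K_{\rm end}:=\frac{n_0^2}{(1-\alpha)^2}-\frac{n_0}{1-\alpha}$ can be used for all λ. The next result, proved in Appendix C, gives the exact constant in max norm.

**Proposition 9 (Optimal constant in the undiscounted case).** *Under Equation 4, for every $\lambda\in[0,1]$,*
$$L\le\left(\frac{(1+\alpha)n_0^2}{(1-\alpha)^2}-\frac{n_0}{1-\alpha}\right)\limsup_{k\to\infty}\|\epsilon_k\|_\infty.$$
*For all $n_0$ and α, one MDP with $2n_0$ non-terminal states attains equality for every λ, with errors of norm 1.*

This constant equals $2K_{\rm end}-\frac{n_0(n_0-1)}{1-\alpha}$. The factor 2 comes from measuring errors by a norm rather than a span. It is absent from Scherrer's Proposition 30 as printed, but is needed already for $n_0=1$. With this correction, the answer to his question is positive in max norm.

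## 7. Conclusion and Future Work

In the three settings we considered, the optimal max-norm constant over all MDPs does not depend on λ. On a given MDP with γ close to 1, the dependence on λ can be prescribed at any finite resolution away from 0, across a range of order $1/(1-\gamma)$. Exploiting this dependence is PSPACE-hard. Guidance on the choice of λ must therefore restrict either the MDPs or the errors.

Our results have several limits. The errors are adversarial, and we did not optimize the numerical constants. We do not prescribe κ on $[0,1/n)$, and we leave open which curves are possible on all of $[0,1]$. Proposition 6 concerns asymptotic performance: on its instances, the good λ may need exponentially many iterations. Finally, λ is held fixed, and it would be interesting to know what schedules of λ can guarantee.

# Appendices

## Appendix A. Proof of Lemma 2 (simulation of a network)

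Let $\rho:=\delta/20=3\eta/\delta$, and note that $\omega=\eta\delta/6$. Equation 2 gives $(1-\gamma)/\gamma\le\tau<\omega$. Consequently,
$$1-\gamma<\omega\le\eta\le\rho\le\tfrac1{120},\qquad1=c_1\le c_2\le1+\omega.$$
All rewards lie in $[-c_2,0]$, so every policy has loss at most $c_2/(1-\gamma)=K\tau$.

For a function $f$ on the states, define
$$x_j(f):=f(j)-f(\bar\jmath),\quad X(f):=|x_1(f)|,\quad m(f):=\tfrac{f(1)+f(2)}2,\quad s_u(f):=f(u)-m(f).$$
We write $s(f)$ for the vector $(s_u(f))_{u\in U}$. In the greedy step for $v$, with $x_j=x_j(v)$ and $s=s(v)$, the differences between action values are
$$\text{stay}-\text{change at }j:\qquad\gamma x_j-c_j,\tag{5}$$
$$\text{stop}_o-\text{change at }j:\qquad\eta\left[\gamma s_o+\tfrac12(\gamma x_j-1)-5\delta\right],\tag{6}$$
$$\text{off}_j-\text{on at }u:\qquad\tfrac{1-\eta}2(\gamma x_j-1)+\eta\left[\gamma\,\sigma s(u)-\theta_u\right].\tag{7}$$
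By Equation 5, *stay* can be greedy at $j$ only if $x_j>1$, hence in at most one state. We call an iteration a **tick at $j$** if its policy stays at $j$, and **idle** if it stays nowhere.

In the next two lemmas, π is greedy for $v$, the vectors $w$ and $y$ are given by Equation 1, and $v^+=w+\epsilon$ with $\operatorname{sp}(\epsilon)\le\omega$. The error changes $x_j$, $s_u$ and the span by at most ω. We set $z^+(u)=1$ if $\pi(u)$ is *on*, and $z^+(u)=0$ otherwise.

### A.1 The evaluation step

**Lemma 10.** *(a) We have $\operatorname{sp}(v^+)\le(1-\lambda)X(v)+\delta\operatorname{sp}(v)+3$.*

*Assume now that $\operatorname{sp}(v)\le1/\delta$.*

*(b) After an idle iteration, $X(v^+)\le(1-\lambda)X(v)+3\rho$. If moreover all units choose on, then $\|s(v^+)\|_\infty\le2\rho$.*

*(c) After a tick at $j$, $x_{\bar\jmath}(v^+)=1\pm3\rho$. If moreover $x_j(v)=1\pm3\rho$, then $\|\gamma s(v^+)-\lambda z^+\|_\infty\le\delta/4$.*

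**Proof.** Let $r_0$ and $P_0$ be the rewards and transitions of π when η is replaced by 0 and $c_2$ by 1. Then $r_0$ has entries in $[-1,0]$, and $P_0$ leads only to the clock states. From the table of actions,
$$w=r_0+\gamma P_0y+\xi,\qquad\bar\xi:=\|\xi\|_\infty\le\eta\,(2+\operatorname{sp}(y)).\tag{8}$$
In a tick at $j$, both clock states lead to $j$ under $P_0$, so
$$x_j(w)=-1\pm2\bar\xi.\tag{9}$$
In an idle iteration, $x_1(w)=-\gamma x_1(y)+\xi(1)-\xi(2)$. Solving this together with $x_1(y)=(1-\lambda)x_1(v)+\lambda x_1(w)$ gives
$$\max\{X(w),X(y)\}\le(1-\lambda)X(v)+2\bar\xi.\tag{10}$$
In both cases $X(y)\le(1-\lambda)X(v)+1+2\bar\xi$. Equation 8 then yields
$$\operatorname{sp}(w)\le1+X(y)+2\bar\xi\le(1-\lambda)X(v)+2+4\bar\xi.\tag{11}$$

(a) Write $D=\operatorname{sp}(v)$. Since $\operatorname{sp}(y)\le\max\{D,\operatorname{sp}(w)\}$, Equations 8 and 11 give
$$\operatorname{sp}(w)\le D+2+4\eta\,(2+D+\operatorname{sp}(w)).$$
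Hence $\operatorname{sp}(w)\le2D+3$ and $\bar\xi\le\eta(2D+5)$. We substitute this in Equation 11, and use $8\eta\le\delta$ and $20\eta+\omega\le1$.

From now on $D\le1/\delta$, so that $\bar\xi\le3\eta/\delta=\rho$.

(b) The first claim follows from Equation 10. In an idle iteration $m(w)=\gamma m(y)\pm\rho$, while a unit that chooses *on* has $w(u)=\gamma m(y)$. This gives the second claim.

(c) The first claim follows from Equation 9. For the second, note that
$$m(w)=-\tfrac12+\gamma y(j)\pm\rho.$$
Since $x_j(v)>0$, Equation 7 shows that no unit chooses *off*$_{\bar\jmath}$. If $u$ chooses *off*$_j$, then $w(u)=-\frac12+\gamma y(j)\pm\rho$, so $s_u(w)=0\pm2\rho$.

If $u$ chooses *on*, then $w(u)=\gamma y(j)-\frac\gamma2x_j(y)$. Here
$$x_j(y)=(1-\lambda)(1\pm3\rho)+\lambda(-1\pm2\rho)=1-2\lambda\pm3\rho.$$
Thus $\gamma x_j(y)=1-2\lambda\pm4\rho$, and
$$s_u(w)=\tfrac12\big(1-\gamma x_j(y)\big)\pm\rho=\lambda\pm3\rho.$$
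Adding the error and multiplying by γ each increase the deviation from $\lambda z^+$ by at most ω. The total is at most $5\rho=\delta/4$. ∎

### A.2 The greedy step

We say that $v$ **nearly encodes** $(j,z)$ if
$$x_j(v)=1\pm3\rho\qquad\text{and}\qquad\|\gamma s(v)-\lambda z\|_\infty\le\delta/4.$$
It **encodes** $(j,z)$ if in addition $x_j(v)=1\pm2\omega$.

**Lemma 11.** *(a) If $v$ nearly encodes $(j,z)$ and the iteration is a tick, then $x_{\bar\jmath}(w)=c_j$. In particular, $x_{\bar\jmath}(v^+)=1\pm2\omega$.*

*Assume now that $v$ encodes $(j,z)$.*

*(b) The configuration $z^+$ is a successor of $z$.*

*(c) If $\lambda z(o)\ge6\delta$ for some alarm $o$, the iteration is idle. If $\lambda z(o)\le4\delta$ for all alarms and $\gamma x_j(v)>c_j$, it is a tick at $j$.*

**Proof.** (a) The tick must be at $j$. Since $\gamma x_j\ge1-4\rho$, Equation 6 at state $\bar\jmath$ is at most
$$\eta\left[1+\tfrac\delta4-(1-2\rho)-5\delta\right]<0.$$
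So $\bar\jmath$ chooses *change*. Then $w(\bar\jmath)=\gamma y(j)$ and $w(j)=-c_j+\gamma y(j)$.

(b) We have $|\gamma x_j-1|\le3\omega=\eta\delta/2$. The action *off*$_j$ is better than *off*$_{\bar\jmath}$, and Equation 7 equals $\eta[\lambda\,\sigma z(u)-\theta_u\pm\delta/2]$. This has the required sign in both cases of the definition of a successor.

(c) State $\bar\jmath$ cannot stay. At state $j$, Equation 6 equals $\eta[\lambda z(o)-5\delta\pm\delta/2]$, and Equation 5 is at most $2\omega=\eta\delta/3$. In the first case, *stop*$_o$ has advantage at least $\eta\delta/2$ and beats *stay*. In the second case, *stay* beats *change*, which beats every *stop*. ∎

### A.3 Proof of claims 1 and 2 (upper bounds)

Let $\lambda\ge6\delta$, and take a trajectory with $E<\omega$. For large $k$, Lemma 10(a) gives
$$\operatorname{sp}(v_{k+1})\le(1-5\delta)\operatorname{sp}(v_k)+3.$$
After discarding finitely many iterations, we may thus assume that $\operatorname{sp}(v_k)\le1/\delta$ and $\operatorname{sp}(\epsilon_k)\le\omega$ for all $k$.

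After a tick, $X\le1+3\rho$. An idle iteration that starts with $X\le1+3\rho$ ends with
$$X\le(1-6\delta)(1+3\rho)+3\rho<1,$$
so the next iteration is idle too. Hence, if a tick is followed by an idle iteration, all later iterations are idle. Only two cases remain.

*All late iterations are idle.* Lemma 10(b) gives $\limsup_kX(v_k)\le3\rho/(6\delta)=1/40$. For large $k$, Equation 7 is then at most $-\frac{1-\eta}4+\frac\eta\delta<0$, so all units choose *on*. It follows that eventually $\|s(v_k)\|_\infty\le2\rho$, and Equation 6 is negative. The policy is therefore eventually optimal.

*All late iterations are ticks.* By Lemma 10(c), the ticks alternate between states 1 and 2. Let $z_k$ record which units choose *on* in $\pi_k$, and let $j_k$ be the state where $\pi_{k+1}$ stays. For all large $k$, Lemma 10(c) shows that $v_k$ nearly encodes $(j_k,z_k)$. From one iteration later, Lemma 11(a) shows that it encodes $(j_k,z_k)$. By Lemma 11(b) and (c), a tail of $(z_k)$ is a silent run.

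In this second case, a late tick at 1 gives $x_2(v^+)\le1+\operatorname{sp}(\epsilon)$. The following tick at 2 requires $x_2(v^+)\ge c_2/\gamma=1+\tau$. Hence $E\ge\tau$.

Since $\tau<\omega$, we have shown that every trajectory with $L>0$ has $E\ge\tau$. As $L\le K\tau$, claim 1 follows.

If no run is silent, the second case is impossible. Then $L>0$ implies $E\ge\omega$, and
$$\kappa(\lambda)\le\frac{c_2}{(1-\gamma)\omega}\le\frac{1+1/\omega}{1-\gamma}\le\frac{361}{\delta^3(1-\gamma)}.$$
This proves claim 2.

### A.4 Proof of claim 3 (lower bound)

We first choose $z_0$ so that $\lambda z(o)\le4\delta$ for every alarm $o$ and every configuration $z$ reachable from $z_0$. If $\lambda\le4\delta$, any $z_0$ works. Otherwise, take a configuration from which every run is eventually silent. In the finite successor graph, choose $z_0$ in a terminal strongly connected component reachable from it. No configuration of this component sounds an alarm, since a run could visit it infinitely often.

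Fix $t\in(\tau,\omega]$. Start from
$$v_0(1)=-v_0(2)=\frac{1+t}2,\qquad v_0(u)=\lambda z_0(u).$$
After a tick at $j$, use the error that equals $t$ at $\bar\jmath$ and 0 elsewhere.

We show by induction that each $v_k$ encodes a pair $(j,z)$ with $z$ reachable from $z_0$, and that $x_j(v_k)\ge1+t$ and $\operatorname{sp}(v_k)\le1/\delta$. This holds for $k=0$.

Assume that it holds for $k$. Since $\gamma(1+t)>c_2\ge c_j$, Lemma 11(c) shows that the iteration is a tick at $j$. Lemma 11(a) gives
$$x_{\bar\jmath}(v_{k+1})=c_j+t\in[1+t,\,1+2\omega].$$
By Lemmas 10(c) and 11(b), $v_{k+1}$ encodes $(\bar\jmath,z^+)$ for a successor $z^+$ of $z$. Finally, Lemma 10(a) gives $\operatorname{sp}(v_{k+1})\le2+1+3\le1/\delta$. This completes the induction, whatever the tie-breaking.

Every other policy stays at state 2 and has loss $c_2/(1-\gamma)=K\tau$, while $E=t$. Letting $t$ decrease to τ gives $\kappa(\lambda)\ge K$. ∎

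## Appendix B. Proof of Proposition 6 (hardness of choosing λ)

We apply Lemma 2 with $\delta=1/18$ and $K=\kappa_{\max}$. Equation 2 holds because $361\cdot18^3<3\cdot10^6<\gamma/(1-\gamma)$. Here $c_2=1$, so the transitions and rewards do not depend on γ.

**A circuit that forgets its initial state.** Take a deterministic polynomial-space machine for the language. On the given word, it halts in fewer than $2^q$ steps, with $q$ polynomial in the length of the word. Define a map $F$ on strings made of an answer bit, a $q$-bit counter and a machine configuration.

- If the counter is positive, $F$ decrements it and performs one step of the machine. Halting configurations and invalid encodings are left unchanged.
- If the counter is zero, $F$ sets the answer bit to 1 if the configuration accepts, and to 0 otherwise. It also resets the counter to $2^q-1$ and the machine to its initial configuration.

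From any string, the answer bit equals $b$ forever after the second reset.

Write $F$ as a layered circuit of polynomial size and depth $d$, with NOT gates and two-input AND and OR gates. Let its first layer read its last layer, and update all gates simultaneously. The content of the last layer at time $k+d$ is then the image under $F$ of its content at time $k$. So, from any initial gate values, the gate $g_*$ that holds the answer bit eventually equals $b$ forever.

**The network.** When $\lambda\ge4\delta$, AND and OR can each be computed in exactly two steps, using intermediate NOR units:
$$\mathrm{AND}(a,a')=\mathrm{NOR}(\mathrm{NOT}\,a,\mathrm{NOT}\,a'),\qquad\mathrm{OR}(a,a')=\mathrm{NOT}(\mathrm{NOR}(a,a')).$$
We use the standard dual-rail encoding. Each gate $g$ has two units $g^0$ and $g^1$, where $g^i=1$ stands for $g=i$. By De Morgan's laws, the new value of each rail is an AND or an OR of two rails, possibly equal. We implement it in two steps as above.

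Call a configuration **consistent** if $g^0\ne g^1$ for every gate. If $z_k$ is consistent, then $z_{k+2}$ is consistent and represents one simultaneous update of the circuit.

For $i\in\{0,1\}$, add a source, two comparators and the NOR units that compute
$$W_i=\mathrm{NOR}\Big([\lambda<\lambda_i-\tfrac1{12}],\ \mathrm{NOT}\,[\lambda<\lambda_i+\tfrac1{12}]\Big).$$
For $\lambda\ge4\delta$, the unit $W_i$ is eventually 1 if $\lambda=\lambda_i$, and eventually 0 if $|\lambda-\lambda_i|\ge1/6$.

The alarms are new units that compute:

- $\mathrm{NOR}(g^0,g^1)$ and $\mathrm{AND}(g^0,g^1)$, for every gate $g$;
- $\mathrm{AND}(g_*^i,W_i)$, for $i\in\{0,1\}$.

The network and its MDP can be constructed in polynomial time.

**The case $\lambda=\lambda_b$.** Here $\lambda\ge6\delta$. An inconsistent configuration sounds an alarm within two steps. If a run is always consistent, then $g_*^b$ and $W_b$ both eventually equal 1, which also sounds an alarm. So no run is silent, and claim 2 of Lemma 2 gives the bound on $\kappa(\lambda_b)$.

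**The case $|\lambda-\lambda_b|\ge1/6$.** If $\lambda\le4\delta$, claim 3 applies directly. Otherwise, choose $z_0$ with consistent rails, and give each intermediate unit the value that it would compute from these rails. Then $z_0$ and $z_1$ are consistent, and so are all later configurations of any run from $z_0$.

The consistency alarms are thus eventually 0. The units $g_*^{1-b}$ and $W_b$ are eventually 0 as well, so the last two alarms are too. Claim 3 gives $\kappa(\lambda)\ge\kappa_{\max}$, and Proposition 1 gives equality. ∎

## Appendix C. Proof of Proposition 9 (the undiscounted case)

By Equation 4, a product of $n$ transition matrices has norm at most $a_n:=\alpha^{\lfloor n/n_0\rfloor}$. Summing over blocks of length $n_0$ gives
$$\sum_{n\ge1}2na_n=\sum_{q\ge0}\alpha^q\big(2qn_0^2+n_0(n_0-1)\big)=\frac{(1+\alpha)n_0^2}{(1-\alpha)^2}-\frac{n_0}{1-\alpha}.$$
We show that this sum is the optimal constant.

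### C.1 The upper bound

We use the recursions of Scherrer (2007). We group their terms by the number of transition matrices, as Scherrer et al. (2012) do for Modified Policy Iteration.

Let $P_k=P^{\pi_k}$, and let $P_*$ be the matrix of an optimal policy. Define
$$R_k=(I-\lambda P_k)^{-1}P_k,\qquad g_k=v_k-\mathcal T_*v_k,\qquad d_k=v_*-v_k.$$
With $w_k=v_k-\epsilon_k$, Equation 1 gives
$$w_k=\mathcal T_*v_{k-1}-\lambda R_kg_{k-1},\qquad w_k-\mathcal T^{\pi_k}w_k=(1-\lambda)R_kg_{k-1}.$$
We also have $v^{\pi_{k+1}}=\mathcal T_*v_k-(I-P_{k+1})^{-1}P_{k+1}g_k$. Since $\mathcal T_*v_k\ge\mathcal T^{\pi_k}v_k$ and $v_*-\mathcal T_*v_k\le P_*d_k$, we obtain
$$\begin{aligned}g_k&\le(1-\lambda)R_kg_{k-1}+(I+P_k)|\epsilon_k|,\\d_k&\le P_*d_{k-1}+\lambda R_kg_{k-1}+|\epsilon_k|,\\v_*-v^{\pi_{k+1}}&\le P_*d_k+(I-P_{k+1})^{-1}P_{k+1}g_k.\end{aligned}$$
The first two inequalities also hold for $k=0$ if we set $g_{-1}=d_{-1}=0$, $P_0=P_*$ and $\epsilon_0=|g_0|+|d_0|$.

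Expand the inverses as power series and unroll the recursions. This bounds $v_*-v^{\pi_{k+1}}$ by a non-negative combination of terms $\Pi|\epsilon_j|$, where Π is a product of $n\ge k+1-j$ transition matrices.

To count these terms, replace every transition matrix by a formal variable ζ. The total weight of the terms with $n$ factors is at most the coefficient of $\zeta^n$ in the series $S$ defined by
$$G=\frac{(1-\lambda)\zeta}{1-\lambda\zeta}G+1+\zeta,\qquad D=\zeta D+\frac{\lambda\zeta}{1-\lambda\zeta}G+1,\qquad S=\zeta D+\frac{\zeta}{1-\zeta}G.$$
Solving these equations, we find that λ cancels in $S$:
$$G=\frac{(1+\zeta)(1-\lambda\zeta)}{1-\zeta},\qquad D=\frac1{1-\zeta}+\frac{\lambda\zeta(1+\zeta)}{(1-\zeta)^2},\qquad S=\frac{2\zeta}{(1-\zeta)^2}.$$
The coefficient of $\zeta^n$ in $S$ is $2n$. Therefore
$$\|v_*-v^{\pi_{k+1}}\|_\infty\le\sum_{n\ge1}2na_n\max_{\max(0,\,k+1-n)\le j\le k}\|\epsilon_j\|_\infty.$$
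If the errors are unbounded there is nothing to prove. Otherwise, the reverse Fatou lemma gives the result.

### C.2 The matching example

The non-terminal states are the pairs $(i,j)$ with $i\in\mathbb Z/n_0\mathbb Z$ and $j\in\{1,2\}$. Let $q_i=\alpha$ if $i\equiv n_0-1$, and $q_i=1$ otherwise. Define
$$h_i:=2\sum_{n\ge1}q_iq_{i+1}\cdots q_{i+n-1},\qquad\text{so that}\qquad h_i=q_i(h_{i+1}+2).$$
From $(i,j)$, both actions terminate with probability $1-q_i$. Otherwise, *change* leads to $(i+1,\bar\jmath)$ and *stay* leads to $(i+1,j)$. Their rewards are 0 and $-h_i$. Equation 4 holds, and $v_*=0$.

Suppose that $v(i,j)-v(i,\bar\jmath)=h_i+2$ for all $i$. Then the policy that stays on side $j$ and changes on side $\bar\jmath$ is greedy. Under this policy, $(i,1)$ and $(i,2)$ have the same transitions. Equation 1 thus gives $w(i,\bar\jmath)-w(i,j)=h_i$ for every λ. The error $+1$ on side $\bar\jmath$ and $-1$ on side $j$ restores the hypothesis with the sides exchanged.

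All errors of this trajectory have norm 1. Since $q_0\cdots q_{i-1}=a_i$, the loss of each policy at its state $(0,j)$ is
$$\sum_{i\ge0}a_ih_i=2\sum_{i\ge0}\sum_{n\ge1}a_{i+n}=\sum_{n\ge1}2na_n.\qquad∎$$
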